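# An Exact Growth Criterion for a Self-Adaptive Inertial Extragradient Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The inertial extragradient algorithm of Guo and Zhao multiplies its step size by $\delta\in(0,1)$ after a failed test, but keeps the step that failed. We determine how fast the operator may grow before this causes divergence. We consider solvable variational inequalities in $R^m$ with a continuous pseudomonotone operator $F$, and inertia bounded by $a<1$. Let $G$ be nondecreasing with a bounded continuous derivative. The algorithm converges on all such problems with $\|F(x)\|=O(\|x\|\exp G(\sqrt{\ln\|x\|}))$ if and only if the Liénard equation $\ddot\sigma-G'(\sigma)\dot\sigma+\ln(1/\delta)\,\sigma=0$ has no solution increasing to infinity. For $G(\sigma)=\kappa\sigma$ this means $\kappa<2\sqrt{\ln(1/\delta)}$. For the common ratio step-size rule with test parameter $\rho$, the corresponding condition is $\kappa<\sqrt{8\ln(1/\rho)}$. For both rules we also find the sharp second-order term. The divergent examples are one-dimensional, strongly monotone and locally Lipschitz.**

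*Index Terms*—**Variational inequality problem, Extragradient method, Inertial-type algorithm, Self-adaptive step size, Non-Lipschitz operator, Liénard equation.**

## I. Introduction

Let $C\subset R^m$ be nonempty, closed and convex, and let $F:R^m\to R^m$. The problem $VIP(F,C)$ asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$

We write $C^*$ for its solution set and $P_C$ for the projection onto $C$. Applications are surveyed in [2].

Korpelevich's extragradient method [3] needs a step size below $1/L$, where $L$ is a Lipschitz constant of $F$. Line searches [4], [5] avoid this requirement by recomputing a step until it passes a test. Hai [6] dropped the recomputation: a failed step is kept, and only the next step size is reduced. Guo and Zhao [1] combined this rule with the inertia of Alvarez and Attouch [7]. From an extrapolated point $\omega_n$ they compute

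$$y_n=P_C(\omega_n-\lambda_nF(\omega_n)),\qquad x_{n+1}=P_C(\omega_n-\lambda_nF(y_n)),$$

and they set $\lambda_{n+1}=\delta\lambda_n$ whenever $\lambda_n\|F(\omega_n)-F(y_n)\|>\rho\|\omega_n-y_n\|$. The widely used ratio rule [8], [9],

$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\rho\|\omega_n-y_n\|}{\|F(\omega_n)-F(y_n)\|}\Big\},$$

also keeps failed steps.

The analyses in [1], [6], [8], [9] assume Lipschitz continuity, which keeps $\lambda_n$ away from zero. Wang, Liu and Yang [10] study a self-adaptive Tseng method for non-Lipschitz operators. Uniform continuity, the usual substitute for the Lipschitz condition, still forces linear growth. Faster growth can be handled by other iterations [11], [12], by backtracking [13], or by step sizes designed for generalized Lipschitz conditions [14], [15]. Those results do not say when the two simple rules above stop working.

A failed step can throw the iterate into a region where $F$ is steeper, so that the reduced step size is again too large. This leads to our question: *exactly how fast may $F$ grow if the step size is always to catch up?*

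Put $B=\ln(1/\delta)$ for the rule of [1] and $B=2\ln(1/\rho)$ for the ratio rule. Consider solvable problems with $F$ continuous on $R^m$ and pseudomonotone on $C$, and let the inertia be bounded by $a<1$. We prove that each rule converges on all such problems with

$$\|F(x)\|=O\Big(\|x\|\exp\Big\{\kappa\sqrt{\ln\|x\|}\,\Big(1-\frac{\mu}{(\ln\ln\|x\|)^2}\Big)\Big\}\Big),\quad\|x\|\to\infty,$$

if and only if $\kappa<2\sqrt B$, or $\kappa=2\sqrt B$ and $\mu>1/2$. Thus growth like $\|x\|\ln^s\|x\|$ is always allowed, while growth like $\|x\|^{1+\varepsilon}$ admits counterexamples for every $\varepsilon>0$. For more general growth bounds we give a criterion in terms of a Liénard equation. It is exact for the rule of [1], and exact up to a factor of order $\ln\|x\|$ for the ratio rule. To our knowledge, no sharp growth condition was known for either rule.

The overshooting in our examples resembles the divergence of explicit Euler schemes with superlinear coefficients [16]. The property of the Liénard equation that we need has a long history, beginning with Filippov [17] and including logarithmic refinements [18], [19]. Lemma 2.4 is a result of that kind, proved here for completeness. Our contribution is the reduction of the algorithm to this property in both directions.

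Section II collects the facts on the Liénard equation. Section III proves convergence and divergence. Section IV gives examples.

## II. Preliminaries

We write $[t]_+=\max\{t,0\}$. The projection is nonexpansive and satisfies

$$\langle x-P_C(x),z-P_C(x)\rangle\le0,\quad\forall x\in R^m,\ z\in C.\tag{2}$$

*Definition 2.1:* $F$ is pseudomonotone on $C$ if, for $x,y\in C$, the inequality $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.

*Lemma 2.1:* [7] Let $\varphi_n,c_n\ge0$, $\sum c_n<\infty$ and $0\le a_n\le a<1$. If $\varphi_{n+1}\le\varphi_n+a_n(\varphi_n-\varphi_{n-1})+c_n$ for all $n\ge1$, then $\{\varphi_n\}$ has a finite limit.

*Definition 2.2:* A *profile* is a $C^1$ function $G:[0,\infty)\to[0,\infty)$ with $0\le G'\le c$ for some constant $c$. For $B>0$, the pair $(G,B)$ *escapes* if

$$\ddot\sigma-G'(\sigma)\dot\sigma+B\sigma=0\tag{3}$$

has a positive solution on $[0,\infty)$ with $\dot\sigma>0$ and $\sigma(t)\to\infty$. A *barrier* is a continuous, piecewise $C^1$ function $p$ on some interval $[\sigma_0,\infty)$, $\sigma_0>0$, such that away from its break points

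$$p'>0,\qquad p(\sigma)+\frac{B\sigma}{p'(\sigma)}\le G(\sigma).\tag{4}$$

*Lemma 2.2:* $(G,B)$ escapes if and only if it has a barrier. In that case there is a $C^1$ barrier with equality in (4) and $\inf p'>0$.

*Proof:* Given an escaping solution, put $p=G(\sigma)-\dot\sigma$. Then $\dot p=B\sigma$. As a function of $\sigma$, $p$ therefore satisfies $p'=B\sigma/(G-p)>0$. Since $G-p\le G(0)+c\sigma-p(\sigma_0)=O(\sigma)$, we have $\inf p'>0$.

Conversely, let $p$ be a barrier. Solve $q'=B\sigma/(G-q)$ with $q(\sigma_0)=p(\sigma_0)-1$. As long as $q<p$, we have $p'\ge B\sigma/(G-p)\ge q'$. Hence $q(\sigma_0)\le q\le p-1\le G-1$, and $q$ exists on $[\sigma_0,\infty)$.

The right side of $\dot\sigma=G(\sigma)-q(\sigma)$ is at least $1$ and grows at most linearly. Its solution with $\sigma(0)=\sigma_0$ is therefore global and increases to infinity. Differentiation gives (3). ■

In particular, escape depends only on the values of $G$ near infinity, and it persists when $G$ is increased. The next lemma transfers it to sequences.

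*Lemma 2.3:* Let $G$ be a profile, $\beta>0$, $j\in\{1,2\}$ and $B=2\beta/j$.

(1) Suppose that $(G,B)$ does not escape. If $A>0$, $\ell_1\ge1$ and

$$\ell_{k+1}=\ell_k+A+j\,[G(\sqrt{\ell_k})-\beta k]_+,\tag{5}$$

then $\ell_k=O(k)$.

(2) Suppose that $(G,B)$ escapes. For each $N\ge0$ there is an increasing positive sequence $\ell_n\to\infty$ with

$$G(\sqrt{\ell_n})-\beta n\ge N+\frac{\ell_{n+1}-\ell_n}{j},\quad\forall n\ge1.\tag{6}$$

*Proof:* (1) Put $w_k=G(\sqrt{\ell_k})-\beta k$, and note that $\ell_k\to\infty$. If $w_k\le0$, then

$$w_{k+1}-w_k\le\frac{cA}{2\sqrt{\ell_k}}-\beta,$$

which is negative for large $k$. So either $w_k\le0$ for all large $k$, which gives $\ell_k=O(k)$, or $w_k>0$ for all large $k$.

In the second case, interpolate $\ell_k$ linearly and put $\sigma(t)=\sqrt{\ell(t)}$. For large $k$ and $t\in(k,k+1)$,

$$2\sigma\dot\sigma=A+jw_k\le j\,(G(\sigma)-p),\qquad p:=\beta t-\beta-A/j.$$

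As a function of $\sigma$, $p$ has derivative $\beta/\dot\sigma$. Thus $B\sigma/p'=2\sigma\dot\sigma/j\le G-p$, and $p$ is a barrier. This contradicts Lemma 2.2.

(2) Take the $C^1$ barrier of Lemma 2.2. For large $k$, define $\sigma_k$ by $p(\sigma_k)=\beta k$. Then $\sigma_k\to\infty$ and $\sigma_{k+1}-\sigma_k\le K:=\beta/\inf p'$. Integrating $d(\sigma^2)/dp=2(G-p)/B$ gives

$$\sigma_{k+1}^2-\sigma_k^2\le j\,(G(\sigma_{k+1})-\beta k)\le j\,(G(\sigma_k)-\beta k+cK).$$

Now take $\ell_n=\sigma_{n+i}^2$, with $i$ large and $\beta i\ge N+cK$. ■

For $\kappa>0$ and $\mu\in R$, let $G_{\kappa,\mu}$ be any profile satisfying

$$G_{\kappa,\mu}(\sigma)=\kappa\sigma\Big(1-\frac{\mu}{4\ln^2\sigma}\Big)\quad\text{for large }\sigma.$$

*Lemma 2.4:* $(G_{\kappa,\mu},B)$ escapes if and only if $\kappa>2\sqrt B$, or $\kappa=2\sqrt B$ and $\mu\le1/2$. In these cases, a profile equal to $G_{\kappa,\mu}(\sigma)-2\ln(1+\sigma)$ for large $\sigma$ escapes as well.

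*Proof:* Put $b=\sqrt B$ and $\theta=\ln\sigma$. The function $p=b\sigma(1-\frac1{2\theta})$ has $p'=b(1-\frac1{2\theta}+\frac1{2\theta^2})$. Hence, for large $\sigma$,

$$p+\frac{B\sigma}{p'}=b\sigma\Big(2-\frac1{4\theta^2}-\frac3{8\theta^3}+O(\theta^{-4})\Big)\le G_{2b,1/2}(\sigma)-2\ln(1+\sigma).$$

In the listed cases $G_{\kappa,\mu}\ge G_{2b,1/2}$ near infinity, so both escape assertions follow.

For the converse, it suffices by monotonicity to treat $\kappa=2b$ and $\mu>1/2$. Suppose this pair escapes, and take the $C^1$ barrier $p$ of Lemma 2.2. Put $v=p/(b\sigma)$ and $q=\mu/(2\theta^2)$. For large $\theta$ we have $0<v<2-q$ and

$$\frac{dv}{d\theta}=\frac{(1-v)^2+qv}{2-q-v}>\frac{(1-v)^2}{2}.$$

So $v$ increases strictly to a limit, and this limit must be $1$. Thus $z=1-v$ is positive and tends to $0$.

Choose $\eta\in(0,1)$ with $\eta^2\mu>1/2$. For large $\theta$ we have $-dz/d\theta\ge\eta(z^2+q)$. The positive function $\xi=\eta\theta z$ then satisfies

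$$\theta\frac{d\xi}{d\theta}\le\xi-\xi^2-\frac{\eta^2\mu}2\le\frac14-\frac{\eta^2\mu}2<0.$$

This forces $\xi\to-\infty$, a contradiction. ■

## III. Main results

Fix a profile $G$ and put $h(r)=\exp G(\sqrt{\ln(1+r)})$. We use the following conditions.

*Condition 1:* $C\subset R^m$ is closed and convex, and $C^*\neq\emptyset$.

*Condition 2:* $F$ is continuous on $R^m$ and pseudomonotone on $C$.

*Condition 3:* For some $M>0$, $\|F(x)\|\le M(1+\|x\|)\,h(\|x\|)$ on $R^m$.

---

**Algorithm 1**

**Initialization** Take $x_0,x_1\in C$, $\rho,\delta\in(0,1)$, $\lambda_1>0$ and $a\ge0$. Set $n:=1$.

**Step 1** Put $d_n=x_n-x_{n-1}$ and $\omega_n=x_n+a_nd_n$, where

$$a_n=\min\Big\{a,\frac1{n^2\|d_n\|^2}\Big\}\qquad(a_n=a\text{ if }d_n=0).$$

**Step 2** Compute

$$y_n=P_C(\omega_n-\lambda_nF(\omega_n)),\qquad x_{n+1}=P_C(\omega_n-\lambda_nF(y_n)).$$

**Step 3** Put $D_n=\lambda_n\|F(\omega_n)-F(y_n)\|$ and $E_n=\|\omega_n-y_n\|$. If $D_n\le\rho E_n$, set $\lambda_{n+1}=\lambda_n$. Otherwise set

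$$\lambda_{n+1}=\delta\lambda_n\quad\text{(Rule 1)}\qquad\text{or}\qquad\lambda_{n+1}=\rho\lambda_nE_n/D_n\quad\text{(Rule 2)},$$

using the same rule throughout. Increase $n$ by one and return to Step 1.

---

*Remark 1:* With Rule 1 this is the algorithm of [1], and for $a=0$ it is the method of [6]. Rule 2 is the ratio rule. We omit the stopping test $y_n=\omega_n$, which certifies a solution and is never met in our divergent examples. Although [1] allows any $a>0$, its proof uses Lemma 2.1, which needs $a<1$. We assume $a<1$ for convergence only.

From now on,

$$(\beta,j)=\begin{cases}(\ln(1/\delta),\,2)&\text{for Rule 1},\\(\ln(1/\rho),\,1)&\text{for Rule 2},\end{cases}\qquad B=\frac{2\beta}{j}.$$

*Lemma 3.1:* Under Conditions 1 and 2, for every $x^*\in C^*$,

$$\|x_{n+1}-y_n\|\le D_n,\qquad\|x_{n+1}-x^*\|^2\le\|\omega_n-x^*\|^2-E_n^2+D_n^2.\tag{7}$$

*Proof:* The first inequality follows from nonexpansiveness. For the second, drop the index and write $x^+=x_{n+1}$. Pseudomonotonicity gives $\langle F(y),y-x^*\rangle\ge0$. Using (2) for $x^+$ and then for $y$, we obtain

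$$\langle\omega-x^+,x^+-x^*\rangle\ge\lambda\langle F(y),x^+-y\rangle\ge\langle\omega-y,x^+-y\rangle-D\|x^+-y\|.$$

Hence $\langle\omega-x^+,y-x^*\rangle\ge\|x^+-y\|^2-D\|x^+-y\|$. Insert this into the identity

$$\|x^+-x^*\|^2=\|\omega-x^*\|^2-E^2+\|x^+-y\|^2-2\langle\omega-x^+,y-x^*\rangle,\tag{8}$$

and use $2Dt-t^2\le D^2$. ■

Call an index $n$ *expansive* if $D_n>E_n$, and put $\varepsilon_n=[D_n^2-E_n^2]_+$. Let $a<1$, fix $x^*\in C^*$, and write $\varphi_n=\|x_n-x^*\|^2$ and $\Delta_n=\varphi_n-\varphi_{n-1}$. Step 1 gives

$$\|\omega_n-x_n\|\le1/n,\qquad\|\omega_n-x^*\|^2=\varphi_n+a_n\Delta_n+a_n(1+a_n)\|d_n\|^2.$$

Together with (7), this yields

$$\Delta_{n+1}\le a_n\Delta_n+2/n^2+\varepsilon_n.\tag{9}$$

The next lemma bounds the drift between expansive indices, however far apart they are.

*Lemma 3.2:* Assume Conditions 1 and 2 and $a<1$. If $1\le i\le l$ and no index in $[i,l)$ is expansive, then

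$$\|\omega_l-x^*\|\le\|x_i-x^*\|+K_0,\qquad K_0=1+\frac2{1-a}.$$

*Proof:* Since $\Delta_i=2\langle d_i,x_i-x^*\rangle-\|d_i\|^2$ and $a_i\|d_i\|\le1$, we have $a_i\Delta_i\le2\sqrt{\varphi_i}$. Put $S=\sum_{n=i+1}^l[\Delta_n]_+$. Summing positive parts in (9) gives $S\le2\sqrt{\varphi_i}+aS+4$. Therefore

$$\varphi_l\le\varphi_i+\frac{2\sqrt{\varphi_i}+4}{1-a}\le\Big(\sqrt{\varphi_i}+\frac2{1-a}\Big)^2.$$

Finally, $\|\omega_l-x_l\|\le1$. ■

*Lemma 3.3:* Assume Conditions 1–3 and $a<1$. If $(G,B)$ does not escape, then $\sum\varepsilon_n<\infty$.

*Proof:* We may assume that there are infinitely many expansive indices $n_1<n_2<\cdots$. Write $\bar\lambda_k,\bar D_k,\bar E_k$ for the values at $n_k$, and put $R_k=\max\{1,\|\omega_{n_k}-x^*\|\}$. By (7) and Lemma 3.2,

$$R_{k+1}\le R_k+\bar D_k+K_0.\tag{10}$$

Below, $K\ge1$ denotes constants that may change from line to line and do not depend on $k$ or $r$.

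*(a) One expansive step.* Put $H(r)=\exp G(\sqrt{\ln r})$ for $r\ge1$. Since $G$ is Lipschitz, Condition 3 gives a constant $M'$ such that

$$\|F(x)\|\le M'rH(r)\quad\text{whenever }r\ge1,\ \|x-x^*\|\le r.$$

Let $r\ge R_k$ and $u=\bar\lambda_kH(r)$. Nonexpansiveness gives $\|y_{n_k}-x^*\|\le r':=r(1+M'u)$.

Since $u\le\lambda_1H(r)$, we have $\ln(1+M'u)\le K(1+\sqrt{\ln r})$. Hence $\sqrt{\ln r'}\le\sqrt{\ln r}+K$, and so $H(r')\le KH(r)$. From $\bar E_k\le r+r'$ and $\bar D_k\le\bar\lambda_kM'(rH(r)+r'H(r'))$, we get

$$\bar E_k\le Kr(1+u),\qquad\bar D_k\le Kru(1+u).\tag{11}$$

Put $s_k=0$ for Rule 1 and $s_k=\ln(\bar D_k/\bar E_k)>0$ for Rule 2. Let $S_k=\sum_{i<k}s_i$. An expansive index fails the test in Step 3, so

$$\bar\lambda_k\le\lambda_1e^{-\beta(k-1)-S_k}.\tag{12}$$

In (10), use the second bound of (11) for Rule 1. For Rule 2, use $\bar D_k=e^{s_k}\bar E_k$ and the first bound. In both cases,

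$$R_{k+1}\le Ke^{s_k}r(1+u)^j.\tag{13}$$

*(b) Comparison with (5).* For all $\ell,S\ge0$,

$$G(\sqrt{\ell+S})-S\le G(\sqrt\ell)+c\sqrt S-S\le G(\sqrt\ell)+c^2/4.$$

Thus (12) implies

$$\bar\lambda_kH(e^{\ell+S_k})\le K\exp\big(G(\sqrt\ell)-\beta k\big),\quad\forall\ell\ge0.\tag{14}$$

By (13) and (14), there is $A>0$, independent of $k$ and $\ell\ge0$, such that $\ln R_k\le\ell+S_k$ implies

$$\ln R_{k+1}\le\ell+A+j\,[G(\sqrt\ell)-\beta k]_++S_{k+1}.$$

Define $\ell_k$ by (5) with $\ell_1=1+\ln R_1$. Induction gives $\ln R_k\le\ell_k+S_k$, and Lemma 2.3(1) gives $\ell_k=O(k)$. By (14) again,

$$u_k:=\bar\lambda_kH(R_k)\le Ke^{K\sqrt k-\beta k}.\tag{15}$$

*(c) Summability.* By (15), $\{u_k\}$ is bounded. So (11) with $r=R_k$ gives $\bar D_k\le Ku_kR_k$, and (10) becomes

$$R_{k+1}\le(1+Ku_k)R_k+K_0.$$

Since $\sum u_k<\infty$, it follows that $R_k=O(k)$. Therefore $\bar D_k=O(ku_k)$, and $\sum\varepsilon_n\le\sum\bar D_k^2<\infty$ by (15). ■

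*Theorem 3.1:* Assume Conditions 1–3 and $0\le a<1$. For either rule, if $(G,B)$ does not escape, then the sequence $\{x_n\}$ of Algorithm 1 converges to a solution of (1).

*Proof:* By (9) and Lemmas 2.1 and 3.3, $\|x_n-x^*\|$ converges for every $x^*\in C^*$. Hence $\{x_n\}$, $\{\omega_n\}$ and $\{y_n\}$ are bounded. We claim that $E_n\to0$ and that $E_n/\lambda_n\to0$ along a subsequence. The sequence $\{\lambda_n\}$ is nonincreasing, so there are two cases.

Suppose first that $\lim\lambda_n>0$. Under Rule 1, only finitely many tests fail. Under Rule 2, $D_n\le\rho(\lambda_n/\lambda_{n+1})E_n$. In both cases there is $\rho'<1$ with $D_n\le\rho'E_n$ for large $n$. By (7),

$$(1-\rho'^2)E_n^2\le\|\omega_n-x^*\|^2-\|x_{n+1}-x^*\|^2\to0,$$

which proves the claim.

Suppose next that $\lambda_n\to0$. Then $D_n\to0$, so $\operatorname{dist}(\omega_{n+1},C)\le1/(n+1)+D_n\to0$. Consequently,

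$$E_n\le\operatorname{dist}(\omega_n,C)+\lambda_n\|F(\omega_n)\|\to0.$$

Infinitely many tests fail, and at those indices $E_n/\lambda_n<\|F(\omega_n)-F(y_n)\|/\rho$. The right side tends to zero because $F$ is uniformly continuous on bounded sets. This proves the claim.

Pass to a further subsequence along which $x_n$, $\omega_n$ and $y_n$ tend to a common point $\bar x\in C$. By (2),

$$\langle F(\omega_n),z-y_n\rangle\ge-\frac{E_n}{\lambda_n}\|z-y_n\|,\quad\forall z\in C.$$

Taking limits shows that $\bar x\in C^*$. So $\|x_n-\bar x\|$ converges, and its limit is zero. ■

We now prove the converse. The one-dimensional operators below are strongly monotone and vanish at $0$, so they satisfy Conditions 1 and 2 with $C=R$.

*Theorem 3.2:* Let $m=1$ and $C=R$, and fix any $\rho,\delta\in(0,1)$, $\lambda_1>0$ and $a\ge0$.

(1) Use Rule 1, and suppose that $(G,B)$ escapes. The operator $F(x)=x\,h(|x|)$ is $C^1$, strongly monotone and satisfies Condition 3. For all sufficiently large $x_0=x_1$, we have $x_n\to\infty$.

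(2) Use Rule 2. Suppose that $(\tilde G,B)$ escapes for some profile $\tilde G$ with $G(\sigma)\ge\tilde G(\sigma)+2\ln(1+\sigma)$ for large $\sigma$. Then there are a locally Lipschitz, strongly monotone $F$ satisfying Condition 3 and a starting point $x_0=x_1$ for which $x_n\to\infty$.

*Proof:* (1) Direct differentiation shows that $F$ is $C^1$ with $F'\ge1$. Choose $N\ge0$ with $\lambda_1e^N\ge2$, take $\{\ell_n\}$ from (6), and let $x_0=x_1\ge e^{\ell_1}$. We show by induction that

$$\omega_n\ge x_n\ge e^{\ell_n},\qquad\lambda_n=\lambda_1\delta^{n-1}.$$

This holds for $n=1$. If it holds for $n$, then (6) with $j=2$ gives

$$u_n:=\lambda_nh(\omega_n)\ge2e^{(\ell_{n+1}-\ell_n)/2}\ge2.$$

Thus $y_n=-(u_n-1)\omega_n\le-\omega_n$, and $h(|y_n|)\ge h(\omega_n)$. It follows that

$$x_{n+1}\ge\omega_n\big(1+u_n(u_n-1)\big)\ge\tfrac12u_n^2\,\omega_n\ge e^{\ell_{n+1}}.\tag{16}$$

Since $x_{n+1}\ge x_n$, we have $\omega_{n+1}\ge x_{n+1}$. Since $F(y_n)<0$, we have $D_n>\lambda_nF(\omega_n)=E_n$, so $\lambda_{n+1}=\delta\lambda_n$. This completes the induction.

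(2) We first define a trajectory, and then fit $F$ to it. Take $\{\ell_n\}$ from (6) for $\tilde G$, with $N$ large. Then $\tilde G(\sqrt{\ell_1})\ge N$, so the assumed inequality between $G$ and $\tilde G$ holds for $\sigma\ge\sqrt{\ell_1}$. Also $\beta n\le\tilde G(\sqrt{\ell_n})$, so $n\le K(1+\sqrt{\ell_n})$ with $K$ independent of $N$.

Let $x_0=x_1=e^{\ell_1}$ and $\tau_n=n^{-2}$. Define $\omega_n$ by Step 1, and put

$$u_n=\lambda_nh(\omega_n),\qquad y_n=(1-u_n)\omega_n,\qquad f_n=\tau_n\omega_nh(\omega_n),$$

$$x_{n+1}=(1+\tau_nu_n)\omega_n,\qquad\lambda_{n+1}=\frac{\rho\lambda_n}{1+\tau_n}.$$

Since $\prod(1+n^{-2})<4$, we have $\frac14\lambda_1\rho^{n-1}\le\lambda_n\le\lambda_1\rho^{n-1}$. If $\omega_n\ge x_n\ge e^{\ell_n}$, then (6) with $j=1$ gives

$$\tau_nu_n\ge\frac{\lambda_1\rho^{n-1}}{4}\cdot\frac{(1+\sqrt{\ell_n})^2}{n^2}\,e^{\tilde G(\sqrt{\ell_n})}\ge\frac{\lambda_1e^N}{4K^2}\,e^{\ell_{n+1}-\ell_n}\ge\frac8\rho\,e^{\ell_{n+1}-\ell_n},$$

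provided $N$ is large enough. By induction, for all $n$,

$$\omega_n\ge x_n\ge e^{\ell_n},\qquad u_n\ge8/\rho,\qquad\omega_{n+1}\ge(8/\rho)\,\omega_n.$$

Moreover, $u_{n+1}\ge\rho u_n/2$, $\tau_{n+1}\ge\tau_n/4$, and $\omega_n\le u_n\omega_n/2\le|y_n|\le u_n\omega_n$. These bounds imply

$$|y_{n+1}|\ge2|y_n|,\qquad f_{n+1}\ge2f_n,\qquad\frac{\tau_n}{\lambda_n}\le\frac{f_n}{|y_n|}\le\frac2{\lambda_n}.$$

Set $F(x)=xh(x)$ for $x\ge0$ and $F(y_n)=-f_n$. Extend $F$ affinely on $[y_1,0]$ and on each interval $[y_{n+1},y_n]$. Then $F$ is locally Lipschitz. Its slope on $[y_1,0]$ is positive, and its slope on $[y_{n+1},y_n]$ is at least

$$\frac{f_{n+1}}{2|y_{n+1}|}\ge\frac1{2(n+1)^2\lambda_1\rho^n}.$$

These numbers have a positive infimum, so $F$ is strongly monotone.

On $[y_{n+1},y_n]$ the ratio $|F(y)|/|y|$ is monotone. Its values at the endpoints therefore give

$$\frac{|F(y)|}{|y|}\le\frac2{\lambda_{n+1}}\le\frac{4h(\omega_n)}{\rho u_n}\le h(\omega_n)\le h(|y|).$$

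Hence Condition 3 holds. Finally,

$$y_n=\omega_n-\lambda_nF(\omega_n),\qquad x_{n+1}=\omega_n-\lambda_nF(y_n),\qquad D_n=(1+\tau_n)E_n.$$

So the sequences we defined are those of Algorithm 1 with Rule 2, and $x_n\to\infty$. ■

Fix the parameters of Algorithm 1. Call $G$ *admissible* if the algorithm converges to a solution for every $m$, every problem satisfying Conditions 1–3, and all $x_0,x_1\in C$. Theorems 3.1 and 3.2 and Lemma 2.4 together give the criterion.

*Theorem 3.3:* Let $0\le a<1$, $\rho,\delta\in(0,1)$ and $\lambda_1>0$.

(1) For Rule 1, a profile $G$ is admissible if and only if $(G,\ln(1/\delta))$ does not escape.

(2) For either rule, $G_{\kappa,\mu}$ is admissible if and only if $\kappa<\kappa_*$, or $\kappa=\kappa_*$ and $\mu>1/2$, where

$$\kappa_*=2\sqrt{\ln(1/\delta)}\quad\text{for Rule 1},\qquad\kappa_*=\sqrt{8\ln(1/\rho)}\quad\text{for Rule 2}.$$

*Remark 2:* For $G(\sigma)=\kappa\sigma$, equation (3) is the linear oscillator $\ddot\sigma-\kappa\dot\sigma+B\sigma=0$. This profile is therefore admissible exactly when the characteristic roots are nonreal.

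*Remark 3:* All three theorems remain true if $x_{n+1}$ is computed by the subgradient extragradient update [20] or by Tseng's update [21]. For $C=R^m$ the three methods coincide, so Theorem 3.2 is unchanged. The proof of Theorem 3.1 uses the formula for $x_{n+1}$ only through (7), so it suffices to check (7).

The first variant projects $\omega_n-\lambda_nF(y_n)$ onto

$$T_n=\{z:\langle\omega_n-\lambda_nF(\omega_n)-y_n,z-y_n\rangle\le0\}\supset C.$$

Since $y_n=P_{T_n}(\omega_n-\lambda_nF(\omega_n))$, the proof of Lemma 3.1 applies with $T_n$ in place of $C$ in (2).

The second variant sets $x_{n+1}=y_n-\lambda_n(F(y_n)-F(\omega_n))$. Here $\|x_{n+1}-y_n\|=D_n$. Also $\langle\omega_n-x_{n+1},y_n-x^*\rangle\ge0$ by (2) and pseudomonotonicity, so (7) follows from (8).

## IV. Examples

The following statements are derived analytically.

**Example 1** Let $C=R$ and $F(x)=x+x^3$. Use Rule 1 with $\lambda_1=1$, $\delta=0.3$, $\rho=0.8$ and $x_0=x_1=1$, which are values used in the experiments of [1]. Let $a\ge0$ be arbitrary.

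Put $u_n=\lambda_n(1+\omega_n^2)$, so that $u_1=2$. Suppose $u_n\ge2$ and $\omega_n\ge x_n\ge1$. As in (16), the test fails and $\omega_{n+1}\ge x_{n+1}\ge3\omega_n$. Then $1+\omega_{n+1}^2\ge5(1+\omega_n^2)$, so $u_{n+1}\ge1.5u_n$. Hence $x_n\ge3^{n-1}$ for all $n\ge1$, although $F$ is the derivative of a strongly convex polynomial.

**Example 2** Let $Q\in R^{m\times m}$ be positive semidefinite, $q\in R^m$ and $s>0$. Define $F$ by its components,

$$F_i(z)=(Qz+q)_i+\operatorname{sgn}(z_i)\sqrt{|z_i|}+z_i\ln^s(1+|z_i|).$$

This operator is continuous, monotone and coercive, so (1) is solvable on every nonempty closed convex set [2]. It is not locally Lipschitz, and it grows faster than linearly. It satisfies Condition 3 with $G(\sigma)=\kappa\sigma$ for every $\kappa>0$. Both rules therefore converge from all $x_0,x_1\in C$, for all $\rho,\delta\in(0,1)$, $\lambda_1>0$ and $0\le a<1$.

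Table I gives the thresholds for the values of $\rho$ and $\delta$ used in [1].

TABLE I. Values of $\kappa_*$

| $(\rho,\delta)$ | Rule 1 | Rule 2 |
|---|---|---|
| $(0.6,\ 0.8)$ | 0.945 | 2.022 |
| $(0.8,\ 0.3)$ | 2.195 | 1.336 |

## V. Conclusions

For solvable pseudomonotone problems in $R^m$ and inertia bounded by $a<1$, the algorithm of Guo and Zhao needs only continuity and a growth bound. Among the bounds given by profiles, the admissible ones are characterized by equation (3). The critical growth is $\|x\|\exp(2\sqrt{\ln(1/\delta)\ln\|x\|})$, which is itself not admissible. The ratio rule has a threshold of the same form, with $\ln(1/\delta)$ replaced by $2\ln(1/\rho)$. For that rule our result is exact on the family $G_{\kappa,\mu}$, while for general profiles a factor of order $\ln\|x\|$ separates the sufficient condition from the necessary one.

## References

[1] X. Guo and W. Zhao, "An inertial extragradient algorithm for solving variational inequalities," manuscript revised November 2020.

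[2] F. Facchinei and J. S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[3] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747-756, 1976.

[4] E. N. Khobotov, "Modification of the extra-gradient method for solving variational inequalities and certain optimization problems," *USSR Comput. Math. Math. Phys.*, vol. 27, pp. 120-127, 1987.

[5] A. N. Iusem, "An iterative algorithm for the variational inequality problem," *Comput. Appl. Math.*, vol. 13, pp. 103-114, 1994.

[6] T. N. Hai, "Two modified extragradient algorithms for solving variational inequalities," *J. Global Optim.*, vol. 78, pp. 91-106, 2020.

[7] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Anal.*, vol. 9, pp. 3-11, 2001.

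[8] J. Yang and H. Liu, "Strong convergence result for solving monotone variational inequalities in Hilbert space," *Numer. Algorithms*, vol. 80, pp. 741-752, 2019.

[9] R. I. Boţ, M. Sedlmayer and P. T. Vuong, "A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs," arXiv:2003.07886, 2020.

[10] M. Wang, H. Liu and J. Yang, "Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators," arXiv:2506.07349, 2025.

[11] Y. Malitsky, "Golden ratio algorithms for variational inequalities," *Math. Program.*, vol. 184, pp. 383-410, 2020.

[12] H. Ou, A. Themelis and P. Latafat, "An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity," arXiv:2609.15936, 2026.

[13] L. Shen and F. Kılınç-Karzan, "Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities," arXiv:2604.07662, 2026.

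[14] E. Greenberg and N. Loizou, "Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities," arXiv:2610.16886, 2026.

[15] Z. Chu, H. Liu and Y. Huang, "Parameter-free adaptive extragradient methods for generalized-smooth variational inequalities," arXiv:2610.14839, 2026.

[16] M. Hutzenthaler, A. Jentzen and P. E. Kloeden, "Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients," *Proc. R. Soc. A*, vol. 467, pp. 1563-1576, 2011.

[17] A. F. Filippov, "A sufficient condition for the existence of a stable limit cycle for an equation of the second order," *Mat. Sbornik*, vol. 30, pp. 171-180, 1952.

[18] T. Hara and J. Sugie, "When all trajectories in the Liénard plane cross the vertical isocline?" *NoDEA Nonlinear Differential Equations Appl.*, vol. 2, pp. 527-551, 1995.

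[19] A. Aghajani and A. Moradifam, "The generalised Liénard equations," *Glasgow Math. J.*, vol. 51, pp. 605-617, 2009.

[20] Y. Censor, A. Gibali and S. Reich, "The subgradient extragradient method for solving variational inequalities in Hilbert space," *J. Optim. Theory Appl.*, vol. 148, pp. 318-335, 2011.

[21] P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," *SIAM J. Control Optim.*, vol. 38, pp. 431-446, 2000.
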